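\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\K{{\mathbb K}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\cO{{\mathcal O}}
\def\cR{{\mathcal R}}
\def\cT{{\mathcal T}}
\def\eps{\epsilon}
\def\gs{\sigma}
\def\gl{\lambda}
\def\gk{\kappa}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Lyapunov exponents and stabilization of maps\\ perturbed by weak noise}
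\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study products of i.i.d.\ random $d\times d$ matrices whose mean $A(\gs)$ and noise
coefficients are analytic in a small parameter $\gs$, the noise vanishing at $\gs=0$.
We assume that $A(0)$ is not nilpotent and that the noise is bounded or satisfies certain
moment conditions. Jordan blocks, contracting directions, resonances and degenerate noise
are all allowed. We prove that the top Lyapunov exponent equals
$\log\rho(A(\gs))+\Lambda\gs^\gamma+o(\gs^\gamma)$. Here $\gamma$ is a rational number
determined by second moments, and $\Lambda$ is the top exponent of a linear It\^o equation
built from the mean and the covariance. (If $\gamma=\infty$, the correction is smaller than
every power of $\gs$.) Apart from a borderline case, this decides whether the noise
stabilizes a weakly unstable equilibrium of a nonlinear map. For $A+\gs B$ with fixed $A$
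and centered $B$, we give a trace formula for $\gamma$ and show that $\gamma<2$ forces
$\Lambda>0$. Along any family in our class, an instability of size $\eps$ can only be
removed by noise of order at least $\eps^{d-1/2}$, and this order is attained.
\end{abstract}

\section{Introduction}\label{sec.intro}

It has been known since the work of Khasminskii \cite{Kha} that noise can make an unstable
equilibrium stable. If the noise is allowed to be strong, a linear differential equation can be
stabilized in the Stratonovich sense exactly when its matrix has negative trace \cite{ACW,Arn}.
If the noise is weak, two small quantities have to be compared: the instability, and the
amount by which the noise shifts the top Lyapunov exponent $\gl$.

Three simple systems show what this shift can look like. Let $\xi$ be a bounded random variable
with mean zero and variance one. For the scalar multiplier $1+\eps+\gs\xi$, we have
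$\gl\approx\eps-\gs^2/2$. For products of independent copies of
\be\label{two}
\begin{pmatrix}1&1\\ \gs\xi&1\end{pmatrix}
\qquad\mbox{and}\qquad
\begin{pmatrix}1&\gs\xi\\ \gs\xi&1/2\end{pmatrix},
\ee
we have instead $\gl\sim c\,\gs^{2/3}$ with $c>0$ and $\gl\sim-\frac23\gs^4$, respectively
(see \S\ref{sec.examples}). Thus, both the order and the sign of the shift depend on the Jordan
structure of the mean and on the way the noise passes through the contracting directions.

Stabilization of scalar difference equations is treated in \cite{AMR}. Hitczenko and Medvedev
\cite{HM} considered the map
\be\label{model}
x_n=(A+B^{(n)})x_{n-1}+q(x_{n-1}),\qquad q(x)=O(|x|^2),
\ee
in $\R^d$, where $A$ has spectral radius $\rho(A)=1+\eps$ and the $B^{(n)}$ are independent copies
of a small centered matrix $B$. They asked which $B$ stabilize the origin, and proposed a sufficient
condition for nearly diagonal noise.

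A full answer requires the small noise asymptotics of $\gl$ near a general matrix. Such asymptotics
are known in a number of cases. Planar systems are studied in \cite{AM,APW,DG,CGG}. Pinsky and Wihstutz
\cite{PW} obtained fractional powers for nilpotent drift and nondegenerate noise by a $\gs$-dependent
change of coordinates, and this idea has been extended to nonlinear oscillators \cite{BG,Bax}.
In arbitrary dimension, the closest result is that of Sadel and Schulz-Baldes \cite{SS}. They assume that
the unperturbed matrix and the first order drift generate commuting compact groups, and that the noise
satisfies a transitivity condition of H\"ormander type. As they point out \cite[Remark~2]{SS}, this excludes
hyperbolic and parabolic channels, which had been handled only in particular models such as \cite{SB}.
Sadel and Vir\'ag \cite{SV} allow hyperbolic directions and certain Jordan blocks, and prove
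diffusion limits on bounded intervals of rescaled time. Such limits do not by themselves determine $\gl$.

In this paper, we treat every analytic family with non-nilpotent $A(0)$, for noise that is bounded
or satisfies the moment conditions of \S\ref{sec.statement}. Theorem~\ref{thm.main} states that
\be\label{intro-main}
\gl=\log\rho(A(\gs))+\Lambda\gs^\gamma+o(\gs^\gamma).
\ee
The order $\gamma$ is read off from the growth rate of second moments. It is rational, or else it is infinite and
the shift is smaller than every power of $\gs$. The coefficient $\Lambda$ is the top exponent of a linear
It\^o equation that we construct from the mean and the covariance. It may vanish, and we do not claim a closed formula for it.
There are three consequences for \eqref{model} within this class of families.
\begin{itemize}
\item Except in one borderline case, a single inequality is necessary and sufficient for stabilization
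(Corollary~\ref{cor.stab}).
\item For $A+\gs B$ with $A$ and $B$ fixed, $\gamma$ is given by a formula involving finitely many traces.
Every rational number in $(0,2)$ occurs, and whenever $\gamma<2$ the noise raises the exponent
(Theorem~\ref{thm.fixed} and Example~\ref{ex.cycle}).
\item Stabilization requires noise of order at least $\eps^{d-1/2}$. For suitable nonnormal matrices, noise of this
order in a single entry suffices (Theorem~\ref{thm.least}).
\end{itemize}

The proof has three parts. Mean square Lyapunov functions, taken over the field of Puiseux series, supply the
coordinates that were found by hand in \cite{PW}. Excursions through the contracting directions are then summed
into an effective noise. Finally, the limit equation may have invariant subspaces that the map does not have,
which obstructs the usual passage to the limit in $\gl$. (The continuity theorem of \cite{AEV} concerns
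compactly supported laws and does not apply here.) We change coordinates once more, so that every vector grows at
the top rate under the limit equation. This step adapts an idea from number theory, Ribet's lemma on
invariant lattices \cite{Rib,Bel}.

The paper is arranged as follows. Section~\ref{sec.stability} relates the stability of \eqref{model} to the sign of $\gl$.
In \S\ref{sec.exponent} we construct the limit equation and prove \eqref{intro-main}. Section~\ref{sec.stabilization}
contains the applications to stabilization, and \S\ref{sec.examples} contains examples.

\section{Stochastic stability}\label{sec.stability}

Let $(M_n)$ be independent copies of a random $d\times d$ matrix $M$ with $\E(\log^+\|M\|)^2<\infty$. Put
$X_{n,k}=M_n\cdots M_{k+1}$ and $X_n=X_{n,0}$. By \cite{FKe},
$$
\gl:=\inf_n n^{-1}\E\log\|X_n\|=\lim_n n^{-1}\E\log\|X_n\|=\lim_n n^{-1}\log\|X_n\|\quad\mbox{a.s.}
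$$
Consider
\be\label{nmap}
x_n=M_nx_{n-1}+q(x_{n-1}),\qquad n\ge1,
\ee
where $x_0$ is deterministic, $q$ is continuous, and $|q(x)|\le C_1|x|^2$ near the origin.

\begin{df}[cf.\ \cite{Kha,HM}]
The origin is \emph{stable in probability} if $\P\{\sup_n|x_n|>a\}\to0$ as $x_0\to0$, for every $a>0$.
Otherwise we call it \emph{unstable}.
\end{df}

\begin{prop}\label{prop.sign}
The origin of \eqref{nmap} is stable in probability if $\gl<0$, and unstable if $\gl>0$.
\end{prop}

\begin{rem}
Statements of this kind are familiar \cite{Kha}, and the first half is proved in \cite{HM} when $\E\log\|M\|<0$.
We include a proof because $M$ need not be irreducible or invertible.
\end{rem}

\begin{proof}
Let $\gl<0$. Choose $k$ with $\E\log\|X_k\|<0$, and then $\eta>0$ such that
$$
\E\log\sup_{\|H_i\|\le\eta}\|(M_k+H_k)\cdots(M_1+H_1)\|<0 .
$$
By the Strong Law of Large Numbers, all products $(M_n+H_n)\cdots(M_1+H_1)$ with $\|H_i\|\le\eta$ are bounded
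by one a.s.\ finite random variable $R\ge1$. Near the origin, $q(x)=Hx$ for some $H$ with $\|H\|\le\eta$. By induction,
$\sup_n|x_n|\le R|x_0|$ whenever $R|x_0|$ is small enough. This proves stability.

Let $\gl>0$ and $\eta=\gl/4$. By the Borel--Cantelli lemma and Fubini's theorem, there is a unit vector $v$ such that
$a_n=\log|X_nv|$ satisfies $a_n/n\to\gl$ a.s. Call $n$ a \emph{record} if $a_n-a_k\ge(\gl-\eta)(n-k)$ for all $k\le n$.
The running maximum of $a_n-(\gl-\eta)n$ grows like $\eta n$. It increases only at records, and by at most $\log^+\|M_n\|$.
By the Cauchy--Schwarz inequality, records have lower density at least $\theta=\eta^2/\E(\log^+\|M\|)^2$.

Extend $(M_n)$ to negative times. Cutting the products into blocks of a large fixed length and using the Strong Law, we see that
$\sup_{k\le l\le0}\|X_{l,k}\|e^{-\gl(l-k)-\eta|k|}<\infty$ a.s. By the ergodic theorem, there is a constant $R$ such that the
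records $n$ satisfying
$$
\|X_{l,k}\|\le Re^{\gl(l-k)+\eta(n-k)},\qquad 0\le k\le l\le n,
$$
have lower density at least $\theta/2$. Take such an $n$, and suppose that $r:=|X_nx_0|\le r_0$, where $x_0=e^{-s}v$ and $r_0$ is a
small constant. We claim that $|x_l|\le2re^{-(\gl-\eta)(n-l)}$ for $l\le n$. Indeed, $|X_lx_0|\le re^{-(\gl-\eta)(n-l)}$, and if the claim
holds before time $l$, then
$$
|x_l-X_lx_0|\le\sum_{k=1}^l\|X_{l,k}\|\,|q(x_{k-1})|
\le4C_1Rr^2e^{-\gl(n-l)}\sum_{k\le l}e^{-\eta(n-k)}\le\frac r2e^{-\gl(n-l)} .
$$
In particular, $|x_n|\ge r/2$. Hence $\sup_l|x_l|\ge r_0e^{-\gl/2}/2$ whenever $s+\log r_0\in[a_n,a_n+\gl/2]$. For different records
these intervals are disjoint, so the set of such $s$ has lower density at least $\theta/4$ a.s. By Fubini's theorem and Fatou's lemma,
$\limsup_{s\to\infty}\P\{\sup_l|x_l|\ge r_0e^{-\gl/2}/2\}\ge\theta/4$.
\end{proof}

We will also need the following standard fact (cf.\ \cite{FKi}).

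\begin{lem}\label{lem.triangular}
If $M$ is block triangular, then $\gl$ is the largest of the top exponents of its diagonal blocks.
\end{lem}

\begin{proof}
One inequality is clear. For the other, a diagonal conjugation makes the off-diagonal blocks arbitrarily small without changing $\gl$.
Now use $\gl\le n^{-1}\E\log\|X_n\|$ and Fatou's lemma, and let $n\to\infty$.
\end{proof}

\section{The Lyapunov exponent}\label{sec.exponent}

\subsection{The main theorem}\label{sec.statement}

For $0<\gs\ll1$, let
\be\label{family}
M=A(\gs)+\sum_i\xi_iB_i(\gs),
\ee
where the sum is finite. We assume the following.
\begin{itemize}
\item[(A1)] The real matrices $A$ and $B_i$ are analytic at $\gs=0$, $B_i(0)=0$, and $\rho(A(0))>0$.
\item[(A2)] The real random variables $\xi_i$, whose joint law may depend on $\gs$, satisfy $\E\xi_i=0$,
$\E\xi_i\xi_j=\delta_{ij}$, and $\limsup_{\gs\to0}\E|\xi_i|^p<\infty$ for every $p$.
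\item[(A3)] Either the $\xi_i$ are bounded uniformly in $\gs$, or $M$ is a.s.\ invertible and
$\E(\log^+\|M^{-1}\|)^2\le\gs^{-C}$ for some $C$.
\end{itemize}
For $\gk>0$, put
\be\label{def-r}
r_\gk(\gs)=\rho(A)^{-2}\rho\Big(A\otimes A+\gk\sum_iB_i\otimes B_i\Big)-1 .
\ee
This is the relative increase of the mean square growth factor caused by the noise $\sqrt\gk\sum_i\xi_iB_i$.
It is nonnegative and nondecreasing in $\gk$. By Puiseux's theorem, it is a convergent power series in $\gs^{1/(d^2)!}$
without constant term. Let $\gamma$ be the smallest of the orders of vanishing of the series $r_\gk$, $\gk>0$.
Either $\gamma=\infty$, or $\gamma$ is a positive rational number and $r_\gk\asymp\gs^\gamma$ for every large $\gk$.

\begin{thm}\label{thm.main}
Assume {\rm(A1)--(A3)}, and let $\beta$ be a rational number with $0<\beta\le\gamma$. Then
$$
\gl=\log\rho(A(\gs))+\Lambda\gs^\beta+o(\gs^\beta)\qquad\mbox{as }\gs\to0,
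$$
where $\Lambda$ is the top Lyapunov exponent of the It\^o equation \eqref{limit} constructed below. This equation has at most
$d$ complex unknowns and depends only on $\beta$, $A$ and the $B_i$. If $\beta=\gamma$, its noise does not vanish.
\end{thm}

It follows that $\Lambda=0$ when $\beta<\gamma$. Outside this section, $\Lambda$ refers to $\beta=\gamma$ unless another value of $\beta$ is specified.

\begin{rem}\label{rem.scope}
Gaussian noise satisfies (A3) unless $\det M$ vanishes identically, by the small ball estimate for polynomials \cite{CW}.

Suppose next that $\gs\mapsto M(\gs)$ is analytic at $0$ with values in every $L^p$, and that $M(0)$ is deterministic and not nilpotent.
Then $M$ has the form \eqref{family} with (A1) and (A2). Indeed, write a nonzero entry of $M-\E M$ as $\gs^kf$ with $f(0)\neq0$, and put
$\xi_1=f/\|f\|_{L^2}$. Subtract from all entries their projections on $\xi_1$, repeat, and take $B_i=\E\xi_iM$.

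This applies to the solution over one period of $dx=a(t,\gs)x\,dt+\gs\sum_jb_j(t,\gs)x\,dw_j$, if the coefficients are continuous and
periodic in $t$ and polynomial in $\gs$. Analyticity follows by Picard iteration, and (A3) holds because the inverse has bounded moments.
So the theorem covers linear It\^o equations with constant or periodic coefficients, such as the transverse variational equation of a periodic
orbit on which the noise vanishes. If an $L^p$-analytic family satisfies (A3) and $M(0)$ is invertible, the theorem also applies to its
exterior powers, and hence to the sum of the $k$ largest exponents for every $k$.
\end{rem}

\subsection{The limit equation}\label{sec.limit}

Let $\K$ be the field of convergent complex Puiseux series in $\gs$, with finitely many negative powers allowed. We regard its elements
as functions of small $\gs>0$. The field $\K$ is algebraically closed, and it contains $\bar f$ and $|f|$ together with $f$. Each nonzero element is
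asymptotic to a multiple of a rational power of $\gs$. In particular, an element that tends to $0$ or to $\infty$ does so at a polynomial rate.

Linear algebra is done over $\K$. A \emph{norm} is a Hermitian norm $|x|^2=x^*Qx$, where $Q$ has entries in $\K$. Any two norms differ by a factor
of at most $\gs^{-C}$. A quantity is \emph{negligible} if it is $O(\gs^p)$ for every $p$. The letters $c,C$ denote positive constants independent of
$\gs$, and all inequalities are asserted for small $\gs$.

Divide $M$ by $\rho(A)$, which subtracts $\log\rho(A)$ from $\gl$. Put $\tau=\gs^\beta$ and $\cT_\gk Q=A^*QA+\gk\sum_iB_i^*QB_i$. Then
\be\label{H}
A=O(1),\quad B_i=o(1),\quad\rho(A)\le1,\quad\rho(\cT_\gk)\le1+O(\tau)\ \mbox{ for each fixed }\gk .
\ee
We must show that $\gl/\tau\to\Lambda$. Until \S\ref{sec.end}, we use only (A2), (A3) and \eqref{H}, for arbitrary matrices $A$, $B_i$ over $\K$.

Call an eigenvalue $\mu\in\K$ of $A$ \emph{central} if $|\mu|=1+O(\tau)$. To each central $\mu$ attach a \emph{phase}
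$\omega=\mu+O(\tau)$ in $\K$, with $|\omega|=1$, in such a way that for any four phases
\be\label{phases}
\omega_1\omega_2-\omega_3\omega_4=O(\tau)\quad\mbox{implies}\quad\omega_1\omega_2=\omega_3\omega_4 .
\ee
This is possible. In the group of unimodular elements of $\K$, those of the form $1+O(\tau)$ form a divisible subgroup. It therefore has a
complement, and we may take the phases in the complement.

Let $P_\omega$ be the spectral projection of $A$ for the eigenvalues with phase $\omega$. Put $P=\sum P_\omega$ and $P'=I-P$, and denote their
ranges by $E^c$ and $E^s$. Define commuting operators $S$ and $L$ on $E^c$ by
$$
S=\sum\omega P_\omega,\qquad A|_{E^c}=S(I+\tau L).
$$
Write $\Xi_n=M_n-A$ and $U_{n,k}=P'M_nP'\cdots P'M_{k+1}P'$, with $U_{k,k}=P'$ and $U_n=U_{n,0}$. The \emph{excursions} are the random
operators on $E^c$ given by
$$
G_0=P\Xi_1P,\qquad G_k=P\Xi_{k+1}U_{k,1}\Xi_1P\quad(k\ge1).
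$$
Regard the operators on $E^c$ as a real vector space, and write $\cov Y=\E(Y-\E Y)\otimes(Y-\E Y)$, the tensor product being over the reals.
The effective covariance is
\be\label{Sigma}
\Sigma=\frac1\tau\lim_{n\to\infty}\frac1n\sum_{l=0}^{n-1}\sum_{k\ge0}\cov\big(S^{-k-1-l}G_kS^l\big).
\ee

\begin{lem}\label{lem.exist}
If $E^c=0$, then $\gl/\tau\to-\infty$. Otherwise, \eqref{Sigma} converges, and $\Sigma=\sum_jD_j\otimes D_j$ for finitely many operators $D_j$ over $\K$.
Moreover, $E^c$ has a basis in which the matrices of $P_\omega$, $L$ and $D_j$ stay bounded as $\gs\to0$.
\end{lem}

We call such a basis \emph{admissible}, and denote the limits of these matrices by $P^0_\omega$, $L^0$ and $D^0_j$. The \emph{limit equation} is
\be\label{limit}
dz=L^0z\,dt+\sum_jD_j^0z\,dw_j,\qquad z\in\C^{d_c},\quad d_c=\dim E^c,
\ee
where the $w_j$ are independent real Brownian motions. Let $Z_t$ be its fundamental solution. The equation depends on the admissible basis.
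We will prove Theorem~\ref{thm.main} for every choice, so $\Lambda$ does not.

We record three simple facts. First, in any basis in which the $P_\omega$ are bounded, the powers of $S$ are uniformly bounded, and therefore
\be\label{DG}
\sum_j\|D_j\|^2\asymp\tau^{-1}\sum_k\E\|G_k\|^2 .
\ee
Second, a change of basis that is bounded and has a bounded inverse only conjugates \eqref{limit}. By such a change we can make all $P_\omega$ diagonal.

Third, call a \emph{symmetry} any limit point of $S^{n(\gs)}$ as $\gs\to0$, where $n(\gs)$ is an integer. Conjugation by $S$ preserves $L$ and $\Sigma$.
So conjugation by a symmetry preserves $L^0$, the real span of the $D^0_j$, and the law of $Z$. Symmetries have the form $\sum c_\omega P_\omega^0$, and for
given $\omega\ne\omega'$ we can arrange that $c_\omega\ne c_{\omega'}$. Hence a complex subspace that is invariant under all symmetries is invariant under all $P^0_\omega$.

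\subsection{Adapted norms}

Fix a rational $b>0$ so small that $g=\tau\gs^{-4b}$ tends to zero, is less than $1-|\mu|$ for every noncentral $\mu$, and is less than every nonzero
$|\omega_1\omega_2-\omega_3\omega_4|$. Put $\nu=\tau\gs^{-2b}$, so that $\tau\ll\nu\ll g$. By the Jordan decomposition,
\be\label{tail}
\sum_{n\ge1/\nu}e^{\nu n}\|A^nP'\|^2\quad\mbox{is negligible.}
\ee
When a product is expanded using $M_n=A+\Xi_n$, the superscript $[j]$ denotes the sum of the terms with exactly $j$ factors $\Xi$. The monomials in the $\xi$'s that
occur in such an expansion are orthonormal.

\begin{lem}\label{lem.norms}
There is a norm satisfying
\be\label{Lyap}
|Ax|^2+\gk\sum_i|B_ix|^2\le(1+\delta)|x|^2
\ee
in each of the following cases: {\rm(i)} $\gk=1$ and $\delta=C\tau$ with $C$ large; {\rm(ii)} $\delta\in\K$ is given with $\delta/\tau\to+\infty$, and $\gk=\gs^{-c}$ with $c$ small and rational.
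\end{lem}

\begin{proof}
If $\rho(\cT_\gk)<1+\delta$, then $Q=\sum_n(1+\delta)^{-n}\cT_\gk^nI$ has entries in $\K$ and satisfies $\cT_\gk Q\le(1+\delta)Q$. This gives (i).

The map $\cT_\gk$ preserves the cone of nonnegative matrices. So for fixed $\gs$ its spectral radius is an eigenvalue, and it is continuous and nondecreasing in $\gk$.
It first reaches $1+\delta$ at the smallest positive root $\gk_*$ of $\det(1+\delta-\cT_\gk)$, if there is one. This root belongs to $\K$, and it tends to infinity by \eqref{H}.
Thus $\gk_*>\gs^{-c}$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.exist}]
Take the norm of case (i), or that of case (ii) with $\delta=\nu$. On $E^c$ we have $\|A\|\le1+\nu$ and $|\det A|\ge1-C\tau$, so $\|A^{-1}\|\le1+C\nu$ there.
For $n=\lceil1/\nu\rceil$, \eqref{tail} gives
$$
|Px|\le C|A^nPx|\le C(|A^nx|+|A^nP'x|)\le C|x| .
$$
Apply \eqref{Lyap} to $A^nP'x$, multiply by $(1+\nu)^{-n-1}$, and sum over $n<1/\nu$. Using \eqref{tail} for the remaining $n$, we get
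\be\label{gain}
\sum_{n\ge0}\sum_ie^{\nu(n+1)}|B_iA^nP'x|^2\le C\gk^{-1}|x|^2 .
\ee
Iterating \eqref{gain} in case (ii), we obtain, in every norm and uniformly in $j$,
\be\label{chaos}
\sum_ne^{\nu n}\,\E\|U_n^{[j]}\|^2\le\gs^{cj-C},\qquad\sum_ke^{\nu k}\,\E\|G_k^{[j]}\|^2\le\gs^{cj-C}.
\ee
In particular, $\E\|U_n\|^2\le\gs^{-C}e^{-\nu n}$. If $E^c=0$, then $U_n=X_n$, and so $\gl\le-\nu/2$.

Let $E^c\ne0$. After decomposing by the $P_\omega$, the sum over $k$ in \eqref{Sigma} becomes a finite collection of convergent geometric series of matrices over $\K$.
The dependence on $l$ is through factors $(\omega_1\omega_2/\omega_3\omega_4)^l$, and averaging deletes the terms in which this ratio is not $1$. So $\Sigma$ is a nonnegative
symmetric tensor with coefficients in the real subfield of $\K$. Completing squares gives the $D_j$.

Now use the norm of case (i). The singular values of $A$ on $E^c$ are $1+O(\tau)$, so \eqref{Lyap} gives $\sum_i|B_iu|^2\le C\tau|u|^2$ for $u\in E^c$. Choose an orthonormal basis of
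$E^c$ in which $A$ is triangular. Since $A^*=A^{-1}+O(\tau)$ on $E^c$, the off-diagonal entries are $O(\tau)$. Thus $A|_{E^c}$ is within $O(\tau)$ of a diagonal matrix of phases.
On circles of radius $C\tau$ about the phases, with $C$ large, its resolvent is $O(1/\tau)$. Cauchy's formula gives $P_\omega=O(1)$ and $(A-\omega)P_\omega=O(\tau)$, so $L=O(1)$.

Finally, iterating \eqref{gain} in case (i) gives $\sum_k\E\|G_k^{[j]}\|^2\le C^j\tau$. Use this for $j$ up to a large constant, and \eqref{chaos} for larger $j$. We get
$\sum_k\E\|G_k\|^2=O(\tau)$, so the basis is admissible by \eqref{DG}.
\end{proof}

We will have to change the basis of $E^c$ later. The next lemma adjusts the norm on $E^s$ accordingly.

\begin{lem}\label{lem.extend}
Let $\gk\ge1$ be a constant. Every norm on $E^c$ extends to a norm on $\K^d$ such that $E^c\perp E^s$ and
\be\label{ext}
|Ay|^2+2\gk\sum_i|B_iy|^2\le|y|^2\quad(y\in E^s),\qquad
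\sum_i\|B_iP\|^2\le C\sum_k\E\|G_k\|^2+o(\tau).
\ee
Consequently,
\be\label{energy}
|Ax|^2+\gk\sum_i|B_ix|^2\le\Big(\|AP\|^2+2\gk\sum_i\|B_iP\|^2\Big)|Px|^2+|P'x|^2 .
\ee
\end{lem}

\begin{proof}
Let $|\cdot|_0$ be the Euclidean norm and $p$ a large integer. For $y\in E^s$ put
$$
|y|^2=\sum_w\Big(2\gk\sum_i|PB_iwy|^2+\gs^p|wy|_0^2\Big),
$$
where $w$ runs over all words, including the empty one, in the letters $A$ and $\sqrt{2\gk}\,P'B_i$. This geometric series converges by \eqref{chaos}. Sorting the words by the letter
that acts first gives the first inequality in \eqref{ext}. For $u\in E^c$, the definition yields
$$
\sum_i|B_iu|^2\le\sum_{k,j}(2\gk)^{j-1}\E|G_k^{[j]}u|^2+\gs^{p-C}|u|^2 .
$$
By \eqref{chaos}, the terms with $j$ above a large constant contribute $o(\tau)|u|^2$. By orthogonality, the others contribute at most $C\sum_k\E|G_ku|^2$.
\end{proof}

\subsection{Products over one block}

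Fix an admissible basis in which the $P_\omega$ are diagonal, declare it orthonormal, and extend the norm by Lemma~\ref{lem.extend} with $\gk=1$. Then $S$ is unitary and
$\sum_i\|B_iP\|^2=O(\tau)$. By \eqref{energy}, $\E\|X_n\|^2\le C$ for $n\le1/\tau$. Put
$$
m=\lceil\gs^b/\tau\rceil,\qquad N=\lceil\gs^{b/12}/\tau\rceil,\qquad h=N\tau .
$$
Thus $\nu m\ge\gs^{-b}$ and $m\tau\sim h^{12}$. Define the operator $Y$ on $E^c$ by $PX_NP=S^N(I+Y)$.

\begin{lem}\label{lem.block}
We have $\E Y=hL+o(h)$ and $\cov Y=h\Sigma+o(h)$. For every $p$, the $L^p$ norms of $X_N$, $P'X_N$ and $Y$ are $O(1)$, $O(h^6)$ and $O(h^{1/2})$, respectively.
\end{lem}

\begin{proof}
The first claim follows from $\E Y=(I+\tau L)^N-I$.

Let $V_{n,k}$ be the product of the matrices $A+\Xi_lP'$ over $k<l\le n$, and $V_n=V_{n,0}$. For a unit vector $x$, the difference $\Delta_n=(X_n-V_n)x$ satisfies
$$
\Delta_n=A\Delta_{n-1}+\Xi_n(P'\Delta_{n-1}+PX_{n-1}x).
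$$
By \eqref{ext}, $\E|\Delta_n|^2\le(1+C\tau)\E|\Delta_{n-1}|^2+C\tau$. Hence
\be\label{XV}
\E\|X_n-V_n\|^2\le Cn\tau,\qquad n\le N.
\ee
Now $P'V_m=U_m$ is negligible in $L^2$, so $\E\|P'X_m\|^2\le Cm\tau$. Since $X_N=X_{N,N-m}X_{N-m}$, independence gives $\E\|P'X_N\|^2\le Ch^{12}$.

Next,
$$
(X_N-A^N)P=\sum_{l=1}^NX_{N,l}\Xi_lA^{l-1}P .
$$
The terms are uncorrelated, and they remain so if $X_{N,l}$ is replaced by $X_{N,l}-V_{N,l}$. By \eqref{XV}, replacing $X_{N,l}$ by $V_{N,l}$ therefore changes the sum by $O(h)$ in $L^2$. Further,
$$
PV_{N,l}\Xi_lP=\sum_{k=0}^{N-l}A^{N-l-k}G_{k,l},
$$
where $G_{k,l}$ is the copy of $G_k$ built from the steps $l,\dots,l+k$. Distinct $G_{k,l}$ are uncorrelated, because the first or the last noise factor of one of them is independent of
everything else in the pair. As $A^n=S^n(I+O(h))$ on $E^c$ for $n\le N$, we conclude that
$$
Y-\E Y=\sum_{l=1}^N\sum_{k=0}^{N-l}S^{-k-l}G_{k,l}S^{l-1}+O(h)\quad\mbox{in }L^2 .
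$$
The covariance of the double sum is the sum of the covariances. Extending it to all $k\ge0$ adds at most $C\sum_kk\,\E\|G_k\|^2$, which is $O(m\tau)$ by \eqref{chaos}. After this extension,
the terms that do not oscillate in $l$ add up to $h\Sigma$, and the oscillating ones add up to $O(\tau/g)$. Thus $\cov Y=h\Sigma+o(h)$. All the claims are now proved for $p=2$.

Let $p>2$. An entry $f$ of $X_N^{[j]}$ is a homogeneous multilinear form of degree $j$ in the noise, and it satisfies $\|f\|_{L^p}\le C_p^j\|f\|_{L^2}$. This follows by induction on $j$: group
the terms by their last time index, and use (A2) and Burkholder's inequality $\|\sum f_l\|_{L^p}^2\le C_p\sum\|f_l\|_{L^p}^2$ for martingale differences. On the other hand,
Lemma~\ref{lem.norms}(ii) with $\delta=\tau\gs^{-b/12}\sim1/N$ gives $\E\|X_N^{[j]}\|^2\le\gs^{cj-C}$. So the terms with $j$ above a large constant contribute $O(h^6)$ in $L^p$. For each
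of the remaining $j$, the $L^p$ norm of an entry of $X_N^{[j]}$ is comparable to its $L^2$ norm, which is controlled by the case $p=2$ and orthogonality.
\end{proof}

\subsection{Irreducible families}

In this subsection, we assume that $E^c\ne0$ and that $A$ and the $B_i$ have no common invariant subspace in $\K^d$ other than $0$ and $\K^d$. The limit equation may still be reducible.

\begin{lem}\label{lem.compare}
For every admissible basis with diagonal $P_\omega$ and every $T>0$,
$$
\min_{|u|=1}\frac1T\E\log|Z_Tu|\le\liminf_{\gs\to0}\frac\gl\tau\le\limsup_{\gs\to0}\frac\gl\tau\le\frac1T\E\log\|Z_T\| .
$$
\end{lem}

\begin{proof}
\emph{The initial vector.} There is a nonempty open set of vectors $x_0$ for which
\be\label{logs}
\E\log^2\big(|X_{n+1}x_0|/|X_nx_0|\big)\le\gs^{-C}\quad\mbox{for all }n .
\ee
Under the second alternative in (A3), every $x_0\ne0$ will do. Under the first, $M$ is uniformly close to $A(0)$, which has spectral radius $1$. In a norm adapted to $A(0)$, a fixed cone about the
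spectral subspace of its unimodular eigenvalues is mapped into itself by all nearby matrices, and $|Mx|_0\ge c|x|_0$ on this cone.

Let $x_0$ be uniformly distributed in a ball contained in this open set, independently of the noise, and put $x_j=X_{jN}x_0$. For fixed $\gs$, we have $\E\log|Hx_0|=\log\|H\|+O(1)$
uniformly over deterministic matrices $H\ne0$. Hence $j^{-1}\E\log|x_j|\to N\gl$.

\emph{A cone.} Call a block of $N$ steps \emph{good} if its product satisfies
$$
\|X_N\|\le h^{-1},\qquad\|P'X_N\|\le h^5,\qquad\|Y\|\le h^{2/5}.
$$
By Lemma~\ref{lem.block}, the probability $\eta$ that a block is not good is negligible. Put
$$
\cC=\{x\ne0:\ |P'x|\le h^4|Px|\},\qquad u_j=S^{-jN}Px_j .
$$
If $x_j\in\cC$ and the next block is good, then $x_{j+1}\in\cC$ and, with $Y$ referring to that block,
\be\label{step}
u_{j+1}=(I+S^{-jN}YS^{jN})u_j+O(h^3)|u_j| .
\ee
If a block is good and $x_{j+1}\notin\cC$, then $|x_{j+1}|\le2h^{-4}|P'x_{j+1}|\le2h|x_j|$.

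\emph{Return to the cone.} Consider the space of vectors $x$ such that $Pwx=0$ for all words $w$ in $A,B_i$ of length at most $n$. These spaces decrease with $n$. By $n=d$ they stabilize at a proper
invariant subspace, which must be $0$. Words of length exactly $d$ suffice, since $A$ commutes with $P$ and is invertible on $E^c$. So for some $a$,
$$
\E|PX_dx|^2=\sum_{w\ \mathrm{of\ length}\ d}|Pwx|^2\ge\gs^{2a}|x|^2 .
$$
Fix an integer $J$, independent of $\gs$, with $(2h)^J<\gs^a/2$. Conditioning on the first $d$ steps and using Jensen's inequality gives $\E|PX_{JN}x|^2\ge\gs^{2a}|x|^2/2$.
Since $\E\|X_{JN}\|^4\le C$, the Paley--Zygmund inequality yields
$$
\P\{|PX_{JN}x|\ge\gs^a|x|/2\}\ge c\gs^{4a}.
$$
If this event occurs and all $J$ blocks are good, the orbit of $x\neq0$ cannot contract by the factor $2h$ in every block. So it enters $\cC$ and stays there. Thus $p_j=\P\{x_j\notin\cC\}$ satisfies
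$p_{j+J}\le(1-c\gs^{4a})p_j+J\eta$, and $\limsup_jp_j$ is negligible.

\emph{A test function.} As in \cite{Kha,SS}, we compare the chain with the diffusion through its generator. Let
$$
F(u)=\frac1T\int_0^T\E\log|Z_tu|\,dt .
$$
Since $Z_t^{\pm1}$ have moments of all orders, $F$ is smooth away from $0$, and $F(su)=F(u)+\log s$ for $s>0$. The generator $\mathcal G$ of \eqref{limit} satisfies
$\mathcal GF(u)=T^{-1}\E\log(|Z_Tu|/|u|)$.

Put $\Psi_j=F(u_j)$ if $x_j\in\cC$, and $\Psi_j=\log|x_j|$ otherwise. Then $\Psi_j-\log|x_j|$ is bounded. On the event that $x_j\in\cC$ and the next block is good, we expand $F$ to second order, using
\eqref{step}, Lemma~\ref{lem.block}, and the invariance of $L$ and $\Sigma$ under conjugation by $S$. For large $j$, the complementary event contributes a negligible amount, by \eqref{logs} and the
Cauchy--Schwarz inequality. Hence, uniformly over all sufficiently large $j$,
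$$
\E(\Psi_{j+1}-\Psi_j)=h\,\E\big[\mathcal GF(u_j);\,x_j\in\cC\big]+o(h).
$$
The averages over $j$ of the left-hand side converge to $N\gl=h\gl/\tau$. The lemma follows.
\end{proof}

As $T\to\infty$, the upper bound in Lemma~\ref{lem.compare} tends to $\Lambda$. The lower bound, however, sees the slowest invariant subspace of the limit equation. The next lemma removes slow subspaces.

\begin{lem}\label{lem.lattice}
Let $\Lambda$ be the top exponent of \eqref{limit} for some admissible basis. Then there is an admissible basis whose limit equation satisfies
$$
\liminf_{n\to\infty}\min_{|u|=1}n^{-1}\E\log|Z_nu|\ge\Lambda .
$$
\end{lem}

\begin{proof}
We work in the coordinates of the given basis. Choose a root $\varpi$ of $\gs$ such that the matrices $P_\omega$, $L$, $D_j$ have entries in the ring $\cO$ of convergent power series in $\varpi$.
This ring is a principal ideal domain. Let $\cA$ be the $\cO$-algebra generated by these matrices. It is a free $\cO$-module of finite rank.

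We first check that $\cA$ spans, over $\K$, all operators on $E^c$. Suppose that a $\K$-linear functional $\ell$ annihilates every $D_j$. By \eqref{Sigma}, for each $k$ the nonnegative almost periodic
sequence $l\mapsto\E|\ell(S^{-k-1-l}G_kS^l)|^2$ has mean zero, so it vanishes. Hence the coefficients of $S^{-k-1}G_k$, viewed as a polynomial in the noise, lie in the span of the $D_j$.
Thus the span of $\cA$ contains $AP$ and all coefficients of all excursions. Inserting $I=P+P'$ between the letters of a word $w$ in $A,B_i$, we see that it contains $PwP$. By Burnside's theorem, the words
span all $d\times d$ matrices. This proves the claim.

The finite dimensional complex algebra $\cA_0=\cA/\varpi\cA$ acts on $\C^{d_c}$, and \eqref{limit} makes sense on every finite dimensional $\cA_0$-module. By Lemma~\ref{lem.triangular}, $\Lambda$ is the top exponent on some
simple module $\mathcal S$. Choose an idempotent of $\cA_0$ that acts as the identity on $\mathcal S$ and as zero on all simple modules not isomorphic to $\mathcal S$. It lifts to an idempotent $e\ne0$ of
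$\cA$: for any lift $a$, take $e=\frac1{2\pi i}\oint_{|z-1|=1/2}(z-a)^{-1}dz$. Define
$$
\cL=\{x\in\cO[\varpi^{-1}]^{d_c}:\ eax\in\cO^{d_c}\mbox{ for all }a\in\cA\}.
$$
This is an $\cA$-module containing $\cO^{d_c}$. Let $(a_i)$ be an $\cO$-basis of $\cA$. By the previous paragraph, the map $x\mapsto(ea_ix)_i$ is injective. It embeds $\cL$ in a free $\cO$-module of finite rank,
so $\cL$ is free of rank $d_c$. Any $\cO$-basis of $\cL$ is admissible, and its limit equation is \eqref{limit} on the module $\cL/\varpi\cL$.

If $x\in\cL\setminus\varpi\cL$, then $eax\notin\varpi\cO^{d_c}$ for some $a\in\cA$. Since $e^2=e$ and $e\cL\subset\cO^{d_c}$, it follows that $eax\notin\varpi\cL$. So the idempotent $e$ acts nontrivially on every nonzero
submodule of $\cL/\varpi\cL$. Every such submodule therefore has $\mathcal S$ as a composition factor, and its top exponent is at least $\Lambda$.

We now use a theorem of Furstenberg and Kifer \cite[Theorem~3.9]{FKi}. For products of i.i.d.\ invertible matrices $H$ with $\log^+\|H^{\pm1}\|$ integrable, each fixed nonzero vector has an a.s.\ constant exponential
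growth rate. There are finitely many rates, and the vectors with the smallest rate, together with $0$, form an a.s.\ invariant subspace. Let $\Lambda_-$ and $\mathcal V$ be this rate and this subspace for the new limit equation.
The space $\mathcal V$ is complex. It is invariant under every $Z_t$, hence under $L^0$ and the $D^0_j$. It is determined by the law of $Z$, so it is invariant under the symmetries, and hence under the $P^0_\omega$.
Thus $\mathcal V$ is a nonzero submodule, and $\Lambda_-\ge\Lambda$.

Finally, let $u_n$ be a minimizer in the statement. Average the laws of the directions of $Z_ku_n$ over $0\le k<n$. Every limit point $\chi$ of these averages is a stationary measure on the projective space,
and along the corresponding subsequence $n^{-1}\E\log|Z_nu_n|\to\int\E\log|Z_1u|\,d\chi(u)$. By the ergodic theorem, this integral is an average of growth rates of vectors. So it is at least $\Lambda_-$.
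\end{proof}

Use the upper bound of Lemma~\ref{lem.compare} in the given basis, and the lower bound in the basis provided by Lemma~\ref{lem.lattice}. Letting $T\to\infty$, we obtain $\gl/\tau\to\Lambda$ for irreducible families.

\subsection{Proof of Theorem~\ref{thm.main}}\label{sec.end}

Take a maximal flag $(W_i)$ of subspaces of $\K^d$ that are invariant under $A$ and all the noise coefficients, and a basis adapted to it that is orthonormal in the Euclidean norm. The diagonal blocks of $M$ are irreducible
and inherit (A2), (A3) and \eqref{H}. By Lemma~\ref{lem.triangular}, $\gl$ is the largest of their exponents. At least one block has a central eigenvalue. By Lemma~\ref{lem.exist}, the blocks without one can be discarded.

The operators $P_\omega$, $L$ and $G_k$ preserve the flag $(W_i\cap E^c)$. So do the $D_j$, which lie in the span of the coefficients of the operators $S^{-k-1-l}G_kS^l$. On the successive quotients, they induce the
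corresponding objects for the diagonal blocks.

Consider the $\cO$-module spanned by a given admissible basis, with $\varpi$ chosen so that the flag is defined over $\cO[\varpi^{-1}]$. Its intersections with the $W_i$ have torsion-free, hence free, successive quotients.
So a bounded change of basis with bounded inverse adapts the basis to the flag. Equation \eqref{limit} becomes block triangular, and its diagonal blocks are limit equations of the irreducible blocks of $M$.
The irreducible case and Lemma~\ref{lem.triangular} give $\gl/\tau\to\Lambda$.

The last assertion of the theorem follows from the next lemma. \qed

\begin{lem}\label{lem.noise}
Let $\beta=\gamma$. Regard $\C^{d_c}$ as a real space, and take a composition series for the operators $L^0$ and $D^0_j$. Then some $D_j^0$ is nonzero on some composition factor.
\end{lem}

\begin{proof}
Suppose not. In the real algebra generated by $L^0$ and the $D^0_j$, the ideal $\mathcal J$ generated by the $D^0_j$ is then nilpotent. The complex subspaces $\mathcal J^n\C^{d_c}$ are invariant under $L^0$ and under the
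symmetries, hence under the $P^0_\omega$. Each $D_j^0$ maps each of them into the next one. Take a constant basis adapted to this flag, and multiply its vectors of level $n$ by $\gs^{-cn}$, with $c$ small and rational.
The new basis is admissible, and in it $D_j\to0$.

Since $\rho(A)=1$, the eigenvalues of $L^0$ have nonpositive real parts. Given $\eta>0$, a further bounded change of basis with bounded inverse makes the $P_\omega$ diagonal and $L^0+(L^0)^*\le\eta I$.
Then $\|A|_{E^c}\|^2\le1+\eta\tau+o(\tau)$, and $\sum_k\E\|G_k\|^2=o(\tau)$ by \eqref{DG}. Lemma~\ref{lem.extend} gives $\rho(\cT_\gk)\le1+\eta\tau+o(\tau)$. As $\eta$ is arbitrary, $r_\gk=o(\gs^\gamma)$ for every $\gk$.
This contradicts the definition of $\gamma$.
\end{proof}

\section{Stabilization}\label{sec.stabilization}

We return to \eqref{nmap}, with $M$ given by \eqref{family}. Suppose that
\be\label{radius}
\rho(A(\gs))=1+\eps(\gs),\qquad0<\eps(\gs)\to0 .
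\ee
Since $\eps$ is a Puiseux series, for finite $\gamma$ the limit $\eps_*=\lim_{\gs\to0}\eps/\gs^\gamma$ exists in $[0,\infty]$. Theorem~\ref{thm.main} and Proposition~\ref{prop.sign} give the following criterion.

\begin{cor}\label{cor.stab}
Assume {\rm(A1)--(A3)} and \eqref{radius}. If $\gamma<\infty$ and $\eps_*+\Lambda<0$, the origin is stable in probability for all small $\gs$. If $\gamma=\infty$ or $\eps_*+\Lambda>0$, it is unstable for all small $\gs$.
\end{cor}

\begin{rem}
The corollary does not cover $\eps_*+\Lambda=0$, and in general the expansion of $\gl$ cannot be continued in rational powers. For $0<\alpha<1$, consider
$$
dx_1=\gs^3x_2\,dt,\qquad dx_2=\big(\gs^3x_1+\tfrac12(1-\alpha)\gs^2x_2\big)dt+\gs x_2\,dw .
$$
Its time-one map is in our class by Remark~\ref{rem.scope}, and $\gl\asymp\gs^{2+2\alpha}$ by \cite[Theorem~1.1 and Proposition~1.3]{CGG}.
\end{rem}

Next, we fix the matrix and the shape of the noise:
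\be\label{fixed}
M=A+\gs B,\qquad B=\sum_i\xi_iK_i,\qquad\rho(A)=1,
\ee
where $A$ and the $K_i$ do not depend on $\gs$. Let $\Pi_\mu$ be the spectral projection of $A$ for the eigenvalue $\mu$. The \emph{components} of $A$ are the nonzero matrices $R=(A-\mu)^k\Pi_\mu$, $k\ge0$.
Give $R$ the weight $\mathrm w(R)=2k+1$ if $|\mu|=1$, and $\mathrm w(R)=0$ if $|\mu|<1$.

\begin{thm}\label{thm.fixed}
Let $M$ be given by \eqref{fixed} and satisfy {\rm(A2)} and {\rm(A3)}. Then
\be\label{trace}
\gamma=\min\Big\{\frac{2n}{\mathrm w(R_1)+\dots+\mathrm w(R_n)}:\ 1\le n\le d^2,\ \ \tr(K_{i_1}R_1\cdots K_{i_n}R_n)\ne0\Big\},
\ee
where the $R_l$ are components of $A$, and $2n/0=\min\emptyset=\infty$. If $\gamma<2$, then $\Lambda>0$, so that $\gl\sim\Lambda\gs^\gamma$.
\end{thm}

\begin{rem}
Formula \eqref{trace} plays the role that Newton diagrams play for the eigenvalues of a perturbed Jordan form \cite{MBO}. By the theorem, $\gl\ge-C\gs^2$ for every family \eqref{fixed}. So stability of $(1+\eps)(A+\gs B)$
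always requires $\gs^2\ge c\eps$, as in one dimension. If $\gamma<2$, the origin is unstable for all $\eps\ge0$ and all small $\gs>0$.
\end{rem}

We will use the following observation. Let $\rho(A)=1$ and $\delta>0$, and put
$$
\cR_\delta Q=\sum_{n\ge0}\sum_i(1+\delta)^{-n-1}(B_iA^n)^*Q\,(B_iA^n).
$$
Then
\be\label{loop}
r_\gk<\delta\quad\mbox{if and only if}\quad\gk\,\rho(\cR_\delta)<1 .
\ee
Indeed, both conditions express the convergence of $\sum_n(1+\delta)^{-n-1}\cT_\gk^nI$. For the second one, group the terms by powers of $\gk$.

\begin{proof}[Proof of Theorem~\ref{thm.fixed}]
Write $A^n=\sum_Rf_R(n)R$, where $f_R(n)=\binom nk\mu^{n-k}$. Consider the Gram matrix of the sequences $\delta^{\mathrm w(R)/2}f_R$ with respect to the weights $(1+\delta)^{-n-1}$. As $\delta\to0$, it converges to a block
diagonal matrix. Each unimodular $\mu$ contributes the Gram matrix of the functions $\mu^{-k}x^k/k!$ in $L^2(\R_+,e^{-x}dx)$. The other eigenvalues together contribute the Gram matrix of linearly independent sequences in $\ell^2$.
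So the limit is positive definite. On nonnegative matrices, $\gs^{-2}\cR_\delta$ therefore lies between constant multiples of
$$
\Phi_\delta Q=\sum_{i,R}\delta^{-\mathrm w(R)}(K_iR)^*Q\,(K_iR),
$$
and the spectral radii of the two maps are comparable. We have
$$
\tr\Phi_\delta^n=\sum\delta^{-\mathrm w(R_1)-\dots-\mathrm w(R_n)}\,|\tr(K_{i_1}R_1\cdots K_{i_n}R_n)|^2 .
$$
By Newton's identities, $\rho(\Phi_\delta)\asymp\max_{n\le d^2}|\tr\Phi_\delta^n|^{1/n}$. Let $\gamma'$ be the right-hand side of \eqref{trace}. If $\gamma'<\infty$, we get $\rho(\cR_\delta)\asymp\gs^2\delta^{-2/\gamma'}$, and \eqref{loop}
gives $r_\gk\asymp\gs^{\gamma'}$ for every $\gk$. If $\gamma'=\infty$, then $\rho(\cR_\delta)=O(\gs^2)$ uniformly in $\delta$, and $r_\gk=0$ for small $\gs$. This proves \eqref{trace}.

Let $\gamma<2$. The central eigenvalues are the unimodular ones, and we may take them as the phases. Then $L$ is nilpotent. In a basis that does not depend on $\gs$, we have $\sum_k\E\|G_k\|^2=O(\gs^2)$, so $D_j=O(\gs^{1-\gamma/2})$
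by \eqref{DG}. Hence the eigenvalues of $D_j$ tend to zero. In an admissible basis, $L^0$ and all $D^0_j$ are therefore nilpotent.

Restrict \eqref{limit} to the real irreducible factor given by Lemma~\ref{lem.noise}. By Liouville's formula, $\det Z_t=1$ there. Let $\theta$ be an independent exponential time, and let $H$ be the closed group generated by the support
of the law of $Z_\theta$. The continuous path $Z$ stays in $H$ a.s., hence in its identity component, so $H$ is connected. An $H$-invariant subspace is invariant under $L^0$ and the $D^0_j$. So $H$ is irreducible and, being connected, it preserves no
finite union of proper nonzero subspaces. If $H$ were compact, the $D^0_j$ would be skew-symmetric for some inner product. Being nilpotent, they would all vanish on the factor, contrary to its choice.

Furstenberg's theorem \cite[Theorem~8.6]{Fur} states that i.i.d.\ unimodular matrices with integrable log-norm have a positive top exponent if their support generates a noncompact closed group preserving no finite union of proper nonzero
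subspaces. Applied to $Z_\theta$, it gives $\Lambda>0$.
\end{proof}

When $A$ is allowed to vary, far less noise than $\sqrt\eps$ may be enough. Let $s=(\E\|M-A\|^2)^{1/2}$ be the size of the noise, and let $E_{ij}$ denote the matrix units.

\begin{thm}\label{thm.least}
Assume {\rm(A1)--(A3)} and \eqref{radius}. There is $c>0$, depending on the family, such that for small $\gs$ stability in probability implies
$$
s\ge c\,\eps^{d-1/2}.
$$
Conversely, for every $d$ there is such a family, with bounded noise in a single matrix entry and $s\asymp\eps^{d-1/2}$, for which the origin is stable in probability for all small $\gs$.
\end{thm}

\begin{proof}
By Corollary~\ref{cor.stab}, we may assume $\gamma<\infty$. Normalize so that $\rho(A)=1$. The Schur form gives $\|A^n\|\le C(n+1)^{d-1}$, so $\rho(\cR_\delta)\le Cs^2\delta^{-(2d-1)}$ for $\delta\le1$. By \eqref{loop},
$\gs^\gamma\le Cs^{2/(2d-1)}$. For the original family, Theorem~\ref{thm.main} now gives $\gl\ge\log(1+\eps)-Cs^{2/(2d-1)}$. Stability implies $\gl\le0$, and the first claim follows.

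For the converse, put
$$
J_d=\sum_{i<d}E_{i,i+1},\qquad\Delta=\diag(0,1,\dots,1),
$$
and consider
\be\label{aux}
dz=(J_d-\Delta)z\,dt+\eta E_{d1}z\,dw .
\ee
The drift has the simple eigenvalue $0$, with right eigenvector $e_1$ and left eigenvector $\ell=(1,\dots,1)$. Its other eigenvalues equal $-1$. Apply Theorem~\ref{thm.main} to the time-one map, with $\eta$ as the small parameter.
The mean has norm one in a suitable norm, so $r_\gk=O(\eta^2)$ and we may take $\beta=2$. Since $\ell e_1=\ell E_{d1}e_1=1$, we have $G_0=\eta w(1)+O(\eta^2)$ in $L^2$, while $\sum_{k\ge1}\E|G_k|^2=O(\eta^4)$.
The limit equation is $dz=z\,dw$. Hence the top exponent of \eqref{aux} is $-\eta^2/2+o(\eta^2)$. Fix $\eta>0$ for which it is less than $-\eta^2/4$.

Now let $\xi$ be bounded, with mean zero and variance one, and put
$$
M=(1+\eps)\big(I+J_d-\gs^2\Delta+\eta\gs^{2d-1}\xi E_{d1}\big),\qquad\eps=\eta^2\gs^2/4 .
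$$
Then \eqref{radius} holds and $s\asymp\eps^{d-1/2}$. In the coordinates $y$ defined by $x_j=\gs^{2(j-1)}y_j$, the second factor becomes $I+\gs^2(J_d-\Delta)+\gs\eta\xi E_{d1}$. So $\gamma\ge2$, and the limit equation for
$\beta=2$ is \eqref{aux}. By Theorem~\ref{thm.main}, $\gl<0$ for small $\gs$.
\end{proof}

\begin{rem}
It is known that very weak noise can destabilize a highly nonnormal system in mean square \cite{HiM}. Theorem~\ref{thm.least} shows that the same amplification can be used to stabilize in probability.
\end{rem}

\section{Examples}\label{sec.examples}

Throughout this section, (A2) and (A3) are assumed.

\subsection{Semisimple critical eigenvalues}

\begin{ex}
In \eqref{fixed}, suppose that the unimodular spectrum of $A$ consists of one simple eigenvalue $\mu=\pm1$, or of one simple pair $\mu,\bar\mu$ with $\mu^4\ne1$. Let $\ell$ and $v$ be left and right eigenvectors for $\mu$, with $\ell v=1$.
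By \eqref{trace}, $\gamma\ge2$. For $\beta=2$, only $G_0$ contributes to the limit equation, and we obtain
$$
\gl=-\tfrac12\gs^2\operatorname{Re}\E\,(\ell Bv/\mu)^2+o(\gs^2).
$$
This is immediate for $\mu=\pm1$. For a pair, the limit equation on the real critical plane is $dz=z\,d\zeta_1+\bar z\,d\zeta_2$, with complex Brownian motions satisfying $d\zeta_1^2=\E(\ell Bv/\mu)^2dt$ and $d\zeta_1d\zeta_2=d\zeta_2^2=0$.
It remains to apply It\^o's formula to $\log z$.
\end{ex}

\begin{ex}
For the second matrix in \eqref{two}, formula \eqref{trace} gives $\gamma=4$. Here $G_0=0$ and $\E G_k^2=4^{1-k}\gs^4$ for $k\ge1$. Thus $\Sigma=4/3$ and $\Lambda=-2/3$. The stabilizing effect comes entirely from excursions through
the contracting direction.
\end{ex}

\begin{ex}
Let $M=(1+\eps)(I+G)$, where $G$ is centered and symmetric, with diagonal entries $\gs a_i\xi_i$, $a_i\ne0$, and off-diagonal entries of order $\gs^3$. This is the type of noise considered in \cite{HM}. The limit equation is
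$dz_i=a_iz_i\,dw_i$, so
$$
\gl=\log(1+\eps)-\tfrac12\gs^2\min_ia_i^2+o(\gs^2).
$$
It is therefore the smallest diagonal variance that has to exceed $2\eps$. Lemma~3.2 in the arXiv version of \cite{HM} has the sum of the variances in its place, and needs this correction when $d\ge2$. Its proof bounds a maximum of logarithms by their sum,
which fails when they are negative.
\end{ex}

\subsection{Jordan blocks}

\begin{ex}\label{ex.cycle}
Let $a,n\ge1$ and $d=a+n$. With indices taken modulo $d$, put
$$
M=I+\sum_{i\le a}E_{i,i+1}+\gs\xi\sum_{i>a}E_{i,i+1}.
$$
A word in \eqref{trace} has nonzero trace exactly when it goes around the cycle a whole number of times. Each turn uses $n$ noise factors and has weight $2a+n$. By Theorem~\ref{thm.fixed},
$$
\gl\sim\Lambda\gs^{2n/(2a+n)},\qquad\Lambda>0 .
$$
The case $n=1$ is a single Jordan block, as in \cite{PW}, and $a=n=1$ is the first matrix in \eqref{two}. For $a=1$ and $n=3$ we get the order $6/5$ in dimension four. Every rational number in $(0,2)$ arises in this way.
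\end{ex}

\begin{ex}
The following system is studied numerically in \cite[Example~4.4]{HM}:
$$
M=\begin{pmatrix}1+\eps&0.1\\0&1+\eps\end{pmatrix}
+\sqrt{a\eps}\begin{pmatrix}\xi_1&\eps\xi_3\\ \eps\xi_3&\xi_2\end{pmatrix},\qquad a>0 .
$$
We take the $\xi_i$ to be independent standard normal variables, and put $\eps=\gs^2$. After the substitution $x_2=\eps y_2$, the mean is $I+O(\eps)$ and the noise is $O(\sqrt\eps)$. The limit equation for $\beta=2$ is
$$
dz_1=0.1\,z_2\,dt+\sqrt a\,z_1\,dw_1,\qquad dz_2=\sqrt a\,(z_2\,dw_2+z_1\,dw_3).
$$
For small $\eps$, the origin is stable in probability if the top exponent of this equation is less than $-1$, and unstable if it is greater than $-1$. The lower left entry of the noise is only of order $\eps^{3/2}$, yet it enters the limit
equation with the same strength as the diagonal entries.
\end{ex}

\end{document}
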